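# Online Planning under Correlated Scenarios: Optimal Euclidean Regret from $O((\log\log\Gamma)^2)$ Sample Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung and Lyu (2025) study online planning over $\Gamma$ periods with a concave objective of $K$ time-averaged outcomes. Their main theorem requires mutually independent scenarios. For correlated scenarios, their method needs about $\Gamma$ sample trajectories to reach the rate $\Gamma^{-1/2}$, and only for a weaker notion of regret.

We remove the independence requirement. Let the objective be $L$-Lipschitz in the Euclidean norm, and let the joint law of the scenarios be arbitrary. The planner knows only a bound $\kappa\in[\Gamma^{-1/2},1]$ on the relative standard deviation of time averages. Pairwise independence already gives $\kappa=\Gamma^{-1/2}$. We show that $O((\log\log\Gamma)^2)$ trajectories yield expected regret $O(L\sqrt K\,\kappa)$ against the fluid benchmark. This order is optimal in the worst case, even if the law is known. A single trajectory yields $O(L\sqrt{K\kappa})$, which is tight in dimension of order $\kappa^{-2}$, even under pairwise independence. The first result extends to convex constraints without a Slater condition.

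## 1. Introduction

In online planning, a decision maker (DM) observes one scenario per period and responds with an action. Performance depends on the average outcome over the horizon. The scenario distributions vary over time, and the DM learns about them from $M$ past trajectories.

The main theorem of Cheung and Lyu (2025) treats these data as $M\Gamma$ independent observations. For correlated scenarios, they note that their bootstrap no longer applies, and their Theorem 4 treats each trajectory as one observation. That theorem bounds a *weak regret*, in which the objective is evaluated at the expected outcome. Mild correlation therefore costs their guarantee a factor of $\Gamma$ in data. We show that almost none of this cost is necessary.

### 1.1. Main Contributions

The table reports regret divided by $L\sqrt K$, for Euclidean-Lipschitz objectives. The first two rows suppress logarithms and the mirror-map constant. The coefficient $\kappa$ is defined in Assumption 1.

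| Result | Scenarios | Trajectories | Regret |
|---|---|---|---|
| Cheung and Lyu, Theorem 1(b) | mutually independent | $M$ | $\Gamma^{-1/2}+\sqrt{K/(M\Gamma)}$ |
| Cheung and Lyu, Theorem 4 | arbitrary | $M$ | $M^{-1/2}$ (weak) |
| Theorems 1 and 4(a) | arbitrary, $\kappa$ known | $1$ | $\Theta(\sqrt\kappa)$, worst case over $K$ |
| Theorems 2 and 4(b) | arbitrary, $\kappa$ known | $O((\log\log\Gamma)^2)$ | $\Theta(\kappa)$ |
| Theorem 2 | arbitrary, $\kappa$ known | $M\gtrsim(\log\log(M\Gamma))^2$ | $O(\kappa M^{-1/2}\log\log(M\Gamma))$ (weak) |

In particular, the rate $\Gamma^{-1/2}$ holds under pairwise independence alone, with no $\sqrt{K/(M\Gamma)}$ term. The number of trajectories needed does not depend on $K$. With only one trajectory, the minimax rate under pairwise independence is $\Gamma^{-1/4}$.

Our guarantees for the realized outcome are in expectation, and we assume that convex subproblems are solved exactly. Appendix B covers other norms.

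### 1.2. Literature Review

Single-sample guarantees for non-stationary allocation appear in Balseiro et al. (2023), Ghuge et al. (2025), Yang et al. (2026) and Faw et al. (2026). The last work obtains near-optimal bounds for resource allocation and load balancing. All four assume mutually independent requests, and we do not claim to improve their bounds in that case.

Cetin et al. (2025) allow general correlations, but use a simulator and compete with the optimal online policy. Caragiannis et al. (2021) study pairwise independence in prophet problems with known distributions.

We borrow several techniques:

- Smoothing by quadratic regularization is due to Nesterov (2005).
- Following a plan computed from a sample appears in Balseiro et al. (2023) and Ghuge et al. (2025). Our tracking rule is that of Blackwell (1956).
- Recentering a growing regularizer on fresh data appears in Allen-Zhu (2018), Foster et al. (2019) and Feldman et al. (2020), with logarithmically many stages.
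- Estimating only differences from an anchor is the variance reduction of Johnson and Zhang (2013).

We combine these in the space of decision rules. Anchoring makes the sampling error proportional to the length of the remaining correction, so the regularization can be *squared* at each stage. Our lower bound is in the spirit of the overfitting examples of Feldman (2016).

The paper is organized as follows. Section 2 gives the model, and Section 3 the algorithms and guarantees. Appendix A contains the proofs, and Appendix B discusses implementation.

## 2. Model

In period $\gamma=1,\ldots,\Gamma$, the DM sees $\omega_\gamma$ and chooses $x_\gamma\in\mathcal X(\omega_\gamma)$. The outcome is $f(x_\gamma,\omega_\gamma)\in[0,1]^K$. The set of possible outcomes under $\omega$ is nonempty, compact and measurable in $\omega$. Its convex hull is $\mathrm{Conv}(\omega)$. Let $Z=\frac1\Gamma\sum_\gamma f(x_\gamma,\omega_\gamma)$.

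We write $|\cdot|$ for the Euclidean norm. The objective $\phi$ is concave and $L$-Lipschitz in this norm. We extend it to $\mathbb R^K$ with the same properties.

The joint law of $\omega_{1:\Gamma}$ is unknown and does not depend on the actions. The DM holds $M$ trajectories drawn from it, independently of each other and of the online trajectory.

For scalar or vector functions $g=(g_\gamma)_{\gamma\le\Gamma}$, write
$$Pg=\frac1\Gamma\sum_\gamma\mathbb E\,g_\gamma(\omega_\gamma),\qquad \|g\|^2=P|g|^2 .$$
A *rule* is a measurable $y$ with $y_\gamma(\omega)\in\mathrm{Conv}(\omega)$. To *follow* $y$ is to randomize each action independently so that its mean outcome is $y_\gamma(\omega_\gamma)$. Rules form a weakly compact convex subset of $L^2$, so the optima below are attained.

Let $S$ be a closed convex set that contains $Py$ for some rule $y$. Define
$$\mathrm{UB}=\max\{\phi(Py):y\text{ a rule},\ Py\in S\},\qquad \mathrm{Reg}_1=\mathrm{UB}-\phi(Z),\qquad \mathrm{Reg}_2=d(Z,S),$$
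where $d$ is Euclidean distance. This is the fluid benchmark of Cheung and Lyu. It bounds the expected value of every feasible policy under any joint law: condition each outcome on $\omega_\gamma$ and apply Jensen's inequality. The problem is *unconstrained* if $S=\mathbb R^K$.

**Assumption 1.** *The DM knows $\kappa\in[\Gamma^{-1/2},1]$ such that every real square-integrable $g$ satisfies*
$$\mathrm{Var}\Big(\frac1\Gamma\sum_\gamma g_\gamma(\omega_\gamma)\Big)\le\kappa^2\|g\|^2 .$$

Every joint law satisfies this with $\kappa=1$. A value below $\Gamma^{-1/2}$ would force all scenarios to be deterministic.

Suppose the maximal correlation of two scenarios $j$ periods apart is at most $\rho_j$. Expanding the variance shows that $\kappa^2=\min\{1,(1+2\sum_{j=1}^{\Gamma-1}\rho_j)/\Gamma\}$ is valid. This gives:

- $\kappa^2=1/\Gamma$ for pairwise independent scenarios;
- $\kappa^2\le2\tau/\Gamma$ for a time-varying Markov chain with one-step maximal correlation at most $1-1/\tau$;
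- $\kappa^2=O(\Gamma^{-a})$ for long-range dependence with $\rho_j=O(j^{-a})$, $0<a<1$.

For a *batch* of $b$ trajectories, let $Qg$ be the average of $g$ over its $b\Gamma$ scenarios. Put $\sigma=\kappa/\sqrt b$. Summing Assumption 1 over coordinates gives
$$\mathbb E|Qg-Pg|^2\le\sigma^2\|g\|^2\quad\text{for every fixed vector function }g. \tag{1}$$
The same holds conditionally if $g$ is independent of the batch. Our upper bounds use nothing else about the joint law.

## 3. Algorithms and Performance Guarantees

In the algorithms and upper-bound proofs, we divide outcomes by $\sqrt K$ and objective values by $L\sqrt K$. Outcomes then lie in the unit ball, and $\psi=-\phi$ is convex and 1-Lipschitz. The theorems are stated in the original units.

### 3.1. A Regularized Problem and Its Dual

For $\varepsilon\in(0,1]$, let $\psi^*$ be the convex conjugate of $\psi$, and put
$$G(\theta)=\psi^*(\theta)+\tfrac\varepsilon2|\theta|^2,\qquad \Psi(w)=\max_\theta\{\theta^\top w-G(\theta)\}.$$
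The domain of $G$ lies in the unit ball. Hence $\Psi$ is convex, differentiable and 1-Lipschitz, with $\psi-\varepsilon/2\le\Psi\le\psi$. Also, $\theta=\nabla\Psi(w)$ exactly when $w\in\partial G(\theta)$.

Given a bounded function $a$, a vector $m$ and $\eta>0$, consider the problem
$$\min_{\text{rules }y}\ \Psi\big(m+P(y-a)\big)+\tfrac\eta2\|y-a\|^2 . \tag{2}$$
We call $a$ the *anchor*, and think of $m$ as an estimate of $Pa$. Define
$$h^\theta_\gamma(\omega)=\max_{z\in\mathrm{Conv}(\omega)}\Big\{-\theta^\top(z-a_\gamma(\omega))-\tfrac\eta2|z-a_\gamma(\omega)|^2\Big\}.$$
The maximizer, denoted $y^\theta_\gamma(\omega)$, is the projection of $a_\gamma(\omega)-\theta/\eta$ onto $\mathrm{Conv}(\omega)$. The dual of (2) is to minimize the $\varepsilon$-strongly convex function
$$D(\theta)=Ph^\theta-\theta^\top m+G(\theta).$$
We write $D_Q$ for this function with $Q$ in place of $P$.

**Proposition 1.** *Let $\theta^\circ$ minimize $D$, and let $y^\circ=y^{\theta^\circ}$.*

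*(a) We have $\theta^\circ=\nabla\Psi(m+P(y^\circ-a))$, and $y^\circ$ solves (2). The same holds with $Q$ in place of $P$.*

*(b) For all $\theta$, $\ D(\theta)-D(\theta^\circ)\ge\frac\eta2\|y^\theta-y^\circ\|^2$.*

*(c) Pointwise, $\eta|y^\theta-y^{\theta'}|^2\le-(\theta-\theta')^\top(y^\theta-y^{\theta'})$. In particular, $|y^\theta-y^{\theta'}|\le|\theta-\theta'|/\eta$.*

### 3.2. Planning with One Trajectory

A rule fitted to one correlated trajectory may behave differently on another. We therefore keep only the fitted outcomes, and track them online.

**Algorithm 1.**

1. Set $\varepsilon=\eta=\sqrt\kappa$, $a=0$ and $m=0$. Let $Q$ be given by the sample $\hat\omega_{1:\Gamma}$.
2. Minimize $D_Q$ to obtain $\hat\theta$. Put $\hat y_\gamma=y^{\hat\theta}_\gamma(\hat\omega_\gamma)$ and $p_0=0$.
3. In period $\gamma$, choose $x_\gamma$ to minimize $p_{\gamma-1}^\top f(x,\omega_\gamma)$. Set $p_\gamma=p_{\gamma-1}+(f(x_\gamma,\omega_\gamma)-\hat y_\gamma)/\Gamma$.

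**Theorem 1.** *For the unconstrained problem under Assumption 1, Algorithm 1 uses one trajectory and achieves $\mathbb E\,\mathrm{Reg}_1\le7L\sqrt{K\kappa}$.*

### 3.3. Planning with a Few Trajectories

Fix integers $b,J\ge1$, and set
$$\varepsilon=\sigma^{1-2^{1-J}},\qquad q=\varepsilon/\sigma\ge1,\qquad t_i=2^i(2q)^{2^i-1}.$$
Then
$$t_0=1,\qquad t_{i+1}/t_i^2=2^{2-i}q,\qquad t_J\ge q^{2^J-1}\ge\varepsilon^{-2}. \tag{3}$$
In the following, each step that uses $Q$ draws a fresh batch of $b$ trajectories.

**Sub-routine $\mathrm{Refine}(a,m,\eta)$.** Set $\theta_{-1}=0$. For $i=0,\ldots,J$, compute
$$\theta_i=\arg\min_\theta\Big\{D_Q(\theta)+\tfrac\varepsilon2(t_i-1)|\theta-\theta_{i-1}|^2\Big\}. \tag{4}$$
Return the rule $y^{\theta_J}$.

**Algorithm 2.** Let $\eta_j=360\,\varepsilon t_j$.

1. Let $a_0$ be the rule that projects $0$ onto $\mathrm{Conv}(\omega)$. Set $m_0=Qa_0$.
2. For $j=0,\ldots,J-1$, set $a_{j+1}=\mathrm{Refine}(a_j,m_j,\eta_j)$, and then $m_{j+1}=m_j+Q(a_{j+1}-a_j)$.
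3. Follow the rule $a_J$ online.

**Theorem 2.** *For the unconstrained problem under Assumption 1, Algorithm 2 uses $M=b(J+1)^2$ trajectories and achieves*
$$\mathbb E[\mathrm{UB}-\phi(Pa_J)]\le184\,L\sqrt K\,\varepsilon,\qquad \mathbb E\,\mathrm{Reg}_1\le L\sqrt K\,(184\,\varepsilon+2\kappa).$$
*If $J\ge J_\sigma:=1+\lceil\log_2\log(e/\sigma)\rceil$, then $\varepsilon\le e\sigma$. In particular, $b=1$ and $O((\log\log\Gamma)^2)$ trajectories give $\mathbb E\,\mathrm{Reg}_1=O(L\sqrt K\,\kappa)$.*

### 3.4. Planning with Feasibility Constraints

**Theorem 3.** *Consider the general problem under Assumption 1, with $b\ge1$ and $\delta\in(0,1/2)$. From $O(bJ_\sigma^2\log(1/\delta))$ trajectories one can compute a rule $y$ such that, with probability at least $1-\delta$,*
$$\mathrm{UB}-\phi(Py)\le CL\sqrt K\,\sigma,\qquad d(Py,S)\le C\sqrt K\,\sigma .$$
*Here $C$ is an absolute constant. Conditionally on any such rule, following it gives $\mathbb E\,\mathrm{Reg}_1\le L\sqrt K(C\sigma+2\kappa)$ and $\mathbb E\,\mathrm{Reg}_2\le\sqrt K(C\sigma+2\kappa)$.*

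### 3.5. Lower Bounds

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold whenever $\Gamma^{-1/2}\le\kappa\le1/3$. All instances are unconstrained, have $L=1$ and satisfy Assumption 1. Their scenarios are pairwise independent when $\kappa=\Gamma^{-1/2}$.*

*(a) For some $K\le4\kappa^{-2}$, every policy given one sample trajectory has $\mathbb E\,\mathrm{Reg}_1\ge c\sqrt{K\kappa}$ on some instance.*

*(b) For every $K$, there is an instance on which every policy, even one that knows the law, has $\mathbb E\,\mathrm{Reg}_1\ge c\sqrt K\,\kappa$.*

A DM who knows the law can follow an optimal rule and lose at most $2\sqrt K\kappa$. For small $\kappa$, part (a) therefore also holds against the optimal online policy, with a smaller constant. We leave open whether a constant number $M\ge2$ of trajectories suffices for the rate $\kappa$.

## A. Proofs

### A.1. Proof of Proposition 1

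The function $h^\theta$ is convex in $\theta$, with gradient $a-y^\theta$. Optimality of $\theta^\circ$ thus reads
$$w^\circ:=m+P(y^\circ-a)\in\partial G(\theta^\circ),$$
that is, $\theta^\circ=\nabla\Psi(w^\circ)$. Replace $\Psi$ in (2) by its tangent at $w^\circ$. The resulting lower bound is minimized pointwise by $y^\circ$, where it is tight. This proves (a).

The maximand defining $h^\theta$ is $\eta$-strongly concave. Comparing its maximizer $y^\theta$ with $y^\circ$ gives
$$h^\theta\ge h^{\theta^\circ}-(\theta-\theta^\circ)^\top(y^\circ-a)+\tfrac\eta2|y^\theta-y^\circ|^2 .$$
Apply $P$ and add $G(\theta)\ge G(\theta^\circ)+(\theta-\theta^\circ)^\top w^\circ$ to obtain (b). Part (c) is the firm nonexpansiveness of projections onto closed convex sets. ■

### A.2. Proof of Theorem 1

Let $\theta^\circ$ and $y^\circ$ be as in Proposition 1, with the parameters of Algorithm 1. They are deterministic. Comparing $y^\circ$ in (2) with a rule that attains UB gives
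$$\phi(Py^\circ)\ge\mathrm{UB}-\varepsilon. \tag{5}$$
Step 1 shows that the plan is close to $y^\circ$ on the sample. Step 2 transfers this to the online trajectory.

**Step 1: Bounding the planning error.** Put $\Delta=\hat\theta-\theta^\circ$, $\xi=(Q-P)y^\circ$ and $d_\gamma=\hat y_\gamma-y^\circ_\gamma(\hat\omega_\gamma)$. Then
$$\varepsilon|\Delta|^2\le\Delta^\top(Qy^{\hat\theta}-Py^\circ)\le-\frac\varepsilon\Gamma\sum_\gamma|d_\gamma|^2+|\Delta||\xi| .$$
The first inequality uses Proposition 1(a) and the strong convexity of $G$. The second uses Proposition 1(c). Maximizing over $|\Delta|$ gives $\frac1\Gamma\sum_\gamma|d_\gamma|^2\le|\xi|^2/(4\varepsilon^2)$. By (1),
$$\mathbb E\,\frac1\Gamma\sum_\gamma|d_\gamma|\le\frac\kappa{2\varepsilon}=\frac{\sqrt\kappa}2 . \tag{6}$$

**Step 2: Bounding the tracking error.** Define
$$u_\gamma=f(x_\gamma,\omega_\gamma)-y^\circ_\gamma(\omega_\gamma),\qquad \xi_\gamma=\frac1\Gamma\sum_{s\le\gamma}\big(y^\circ_s(\omega_s)-y^\circ_s(\hat\omega_s)\big).$$
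We have $|u_\gamma|\le2$, and $p_{\gamma-1}^\top u_\gamma\le0$ by the choice of $x_\gamma$. Applying (1) to $y^\circ$, set to zero after period $\gamma$, gives $\mathbb E|\xi_\gamma|^2\le2\kappa^2$.

Let $\bar p_\gamma=p_\gamma-\xi_\gamma=\frac1\Gamma\sum_{s\le\gamma}(u_s-d_s)$. Since $\bar p_{\gamma-1}^\top u_\gamma\le2|\xi_{\gamma-1}|$,
$$|\bar p_\gamma|\le\sqrt{|\bar p_{\gamma-1}|^2+c_\gamma}+\frac{|d_\gamma|}\Gamma,\qquad c_\gamma:=\frac{4|\xi_{\gamma-1}|}\Gamma+\frac4{\Gamma^2}.$$
For $A,B,c\ge0$, we have $\sqrt{(A+B)^2+c}\le\sqrt{A^2+c}+B$. Induction therefore gives
$$|\bar p_\Gamma|\le\Big(\sum_\gamma c_\gamma\Big)^{1/2}+\frac1\Gamma\sum_\gamma|d_\gamma| .$$
Moreover, $\mathbb E\sum_\gamma c_\gamma\le4\sqrt2\,\kappa+4/\Gamma\le10\kappa$. Finally,
$$Z-Py^\circ=\bar p_\Gamma+\frac1\Gamma\sum_\gamma d_\gamma+\Big(\frac1\Gamma\sum_\gamma y^\circ_\gamma(\omega_\gamma)-Py^\circ\Big).$$
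By (1) and (6), $\mathbb E|Z-Py^\circ|\le\sqrt{10\kappa}+\sqrt\kappa+\kappa$. Together with (5), this bounds the expected regret by $7\sqrt\kappa$. ■

### A.3. Proof of Theorem 2

We first show that the error of the sub-routine is small relative to the correction it estimates.

**Proposition 2.** *Fix $a$, $m$ and $\eta\ge32\sigma$. Let $y^\circ$ solve (2), and let $a'=\mathrm{Refine}(a,m,\eta)$. Then*
$$\mathbb E\|a'-y^\circ\|^2\le\frac{45\sigma}\eta\,\|y^\circ-a\|^2 .$$

**Proof.** Let $R=\|y^\circ-a\|$. Let $\bar\theta_i$ minimize (4) with $D$ in place of $D_Q$, and with the same center $\theta_{i-1}$. Then $\bar\theta_0=\theta^\circ$, and $\bar\theta_i$ is independent of batch $i$.

The objective in (4) is $\varepsilon t_i$-strongly convex. At $\bar\theta_i$, it has the subgradient $(P-Q)(y^{\bar\theta_i}-a)$. Hence (1) gives
$$\mathbb E|\theta_i-\bar\theta_i|^2\le\frac{\sigma^2}{\varepsilon^2t_i^2}\,\mathbb E\|y^{\bar\theta_i}-a\|^2 . \tag{7}$$
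Comparing $\bar\theta_{i+1}$ with the candidate $\bar\theta_i$ gives
$$D(\bar\theta_{i+1})\le D(\bar\theta_i)+\tfrac\varepsilon2t_{i+1}|\bar\theta_i-\theta_i|^2 . \tag{8}$$

We prove by induction that $\mathbb E D(\bar\theta_i)-D(\theta^\circ)\le16\sigma R^2$. This is clear for $i=0$. Suppose it holds at all $l\le i$. For these $l$, Proposition 1(b) yields
$$\mathbb E\|y^{\bar\theta_l}-y^\circ\|^2\le32\sigma R^2/\eta\le R^2, \tag{9}$$
so $\mathbb E\|y^{\bar\theta_l}-a\|^2\le4R^2$. By (7), (8) and (3),
$$\mathbb E D(\bar\theta_{i+1})-D(\theta^\circ)\le\frac{2\sigma^2R^2}\varepsilon\sum_{l\le i}\frac{t_{l+1}}{t_l^2}\le\frac{2\sigma^2R^2}\varepsilon\cdot8q=16\sigma R^2 .$$
This completes the induction. Proposition 1(c) and (7) now give
$$\mathbb E\|y^{\theta_J}-y^{\bar\theta_J}\|^2\le\frac{4\sigma^2R^2}{\eta^2\varepsilon^2t_J^2}\le\frac{\sigma R^2}\eta,$$
because $\varepsilon t_J\ge1$. Combine this with (9) at $l=J$, and use $(\sqrt{32}+1)^2<45$. ■

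We turn to the theorem. Algorithm 2 uses $1+J(J+2)=(J+1)^2$ batches.

Let $e_j=m_j-Pa_j$, and let $y_j$ solve (2) with data $(a_j,m_j,\eta_j)$. Thus $y_j$ minimizes $\Psi(Py+e_j)+\frac{\eta_j}2\|y-a_j\|^2$. Define
$$r_j^2=\mathbb E\|y_j-a_j\|^2,\qquad V_j=\mathbb E\big[\Psi(Py_j+e_j)+|e_j|\big]+\tfrac{\eta_j}2r_j^2 .$$

**Step 1: Bounding $V_0$.** By (1), $\mathbb E|e_0|\le\sigma$. Projections are nonexpansive, so every rule $y$ has $\|y-a_0\|\le1$. Comparing $y_0$ with a rule that attains UB gives
$$V_0\le-\mathrm{UB}+2\sigma+180\,\varepsilon .$$

**Step 2: Proving that $V_J\le V_0+\sigma$.** Proposition 2, applied conditionally on the earlier batches, gives
$$\mathbb E\|a_{j+1}-y_j\|^2\le45\sigma r_j^2/\eta_j\le r_j^2 .$$
Hence $\mathbb E\|a_{j+1}-a_j\|^2\le4r_j^2$. We have $e_{j+1}-e_j=(Q-P)(a_{j+1}-a_j)$ for a fresh batch. So (1) gives $\mathbb E|e_{j+1}-e_j|\le2\sigma r_j$. Therefore
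$$V_{j+1}\le\mathbb E\Big[\Psi(Py_j+e_{j+1})+|e_{j+1}|+\tfrac{\eta_{j+1}}2\|y_j-a_{j+1}\|^2\Big] \tag{10}$$
$$\le V_j-\frac{\eta_j}2r_j^2+4\sigma r_j+\frac{45\sigma\eta_{j+1}}{2\eta_j}r_j^2 \tag{11}$$
$$\le V_j-\frac{\eta_j}4r_j^2+4\sigma r_j\ \le\ V_j+\frac{16\sigma^2}{\eta_j}. \tag{12}$$
Step (10) compares $y_{j+1}$ with $y_j$. Step (11) uses the Lipschitz continuity of $\Psi$ and the estimates above. Step (12) uses $\eta_{j+1}\le\eta_j^2/(90\sigma)$, which follows from (3). Since $\eta_j\ge360\cdot2^j\sigma$, the increments sum to at most $\sigma$.

**Step 3: Evaluating the final rule.** We have
$$\psi(Pa_J)\le\Psi(Py_J+e_J)+|e_J|+\|y_J-a_J\|+\varepsilon/2 .$$
Take expectations, and use $r_J-\frac{\eta_J}2r_J^2\le1/(2\eta_J)\le\varepsilon/2$, which holds by (3). This gives
$$\mathbb E\,\psi(Pa_J)\le V_J+\varepsilon\le-\mathrm{UB}+184\,\varepsilon .$$

When a fixed rule $y$ is followed, the randomization errors are centered and independent given the online trajectory. Their average has second moment at most $1/\Gamma\le\kappa^2$. Adding the deviation in (1) for one trajectory,
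$$\mathbb E|Z-Py|\le2\kappa. \tag{13}$$
This proves the bound on $\mathrm{Reg}_1$. Lastly, $J\ge J_\sigma$ implies $2^{1-J}\log(1/\sigma)\le1$, so $\varepsilon\le e\sigma$. ■

### A.4. Proof of Theorem 3

Like Cheung and Lyu, we reduce to an unconstrained problem by fixing a target value $v$. The function
$$\chi_v(w)=\max\{d(w,S),\,v-\phi(w)\}$$
is convex and 1-Lipschitz. Let $g(v)=\min_y\chi_v(Py)$ and $g_Q(v)=\min_y\chi_v(Qy)$. Both are continuous and nondecreasing. Since $g(\mathrm{UB})=0$ and $g(v)\to\infty$, there is $v_1>\mathrm{UB}$ with $g(v_1)=7\sigma$.

**Step 1: Estimating the target.** Fix $v$, and let $y_v$ attain $g(v)$. There is a subgradient $\theta$ of $\chi_v$ at $Py_v$ with $\theta^\top P(y-y_v)\ge0$ for all rules $y$. Thus $y_v$ almost surely minimizes $\theta^\top z$ over $z\in\mathrm{Conv}(\omega)$. Almost surely, every rule $y$ then satisfies
$$\chi_v(Qy)\ge g(v)+\theta^\top(Qy-Py_v)\ge g(v)-|(Q-P)y_v| .$$
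Taking $y=y_v$ gives the matching upper bound on $g_Q(v)$. By (1) and Chebyshev's inequality, $|g_Q(v)-g(v)|\le3\sigma$ with probability at least $8/9$.

Apply this at $v=\mathrm{UB}$ and at $v=v_1$. With probability at least $7/9$, the number $\sup\{v:g_Q(v)\le3\sigma\}$ lies in $[\mathrm{UB},v_1]$. By Hoeffding's inequality, its median $\hat v$ over $O(\log(1/\delta))$ batches lies there with probability at least $1-\delta/3$. If $\hat v=-\infty$, we return an arbitrary rule.

**Step 2: Producing a good rule.** Condition on $\hat v\in[\mathrm{UB},v_1]$. Run Algorithm 2 independently $n=\lceil\log_2(3/\delta)\rceil$ times, with $\psi=\chi_{\hat v}$ and $J=J_\sigma$. Each excess over $g(\hat v)$ is nonnegative and has mean at most $184e\sigma$. By Markov's inequality, some output has excess at most $368e\sigma$, with probability at least $1-\delta/3$.

Score each output $y$ by the median of $\chi_{\hat v}(Qy)$ over $O(\log(n/\delta))$ fresh batches. With probability at least $1-\delta/3$, every score is within $3\sigma$ of $\chi_{\hat v}(Py)$.

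The output with the lowest score then has $\chi_{\hat v}(Py)\le(13+368e)\sigma$. Since $\hat v\ge\mathrm{UB}$, both bounds on $Py$ follow. The online bounds follow from (13). ■

### A.5. Proof of Theorem 4

Let $r=\lfloor\kappa^2\Gamma\rfloor$ and $N=\lfloor\Gamma/r\rfloor$. Then $9\le N\le2\kappa^{-2}$ and $Nr\ge\Gamma/2$.

We use $N$ blocks of $r$ periods. The scenario is constant on each block, the blocks are pairwise independent, and leftover periods are deterministic. By Cauchy–Schwarz within blocks, Assumption 1 holds because $r/\Gamma\le\kappa^2$. If $\kappa=\Gamma^{-1/2}$, then $r=1$ and the scenarios are pairwise independent.

**Part (b).** Each block has an independent fair bit, and the only available outcome is this bit times $\mathbf 1_K$. Leftover periods have outcome $\mathbf 1_K/2$. Take $\phi(w)=-|w-\mathbf 1_K/2|$, so that $\mathrm{UB}=0$.

By Khintchine's inequality, a sum of $N$ independent signs has mean absolute value at least $\sqrt{N/2}$. The expected regret is thus at least
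$$\sqrt K\,\frac r{2\Gamma}\sqrt{N/2}\ge\frac{\sqrt K\,\kappa}{4\sqrt2}.$$

**Part (a).** The DM will have to commit early to options that must be available later. One option that appears reliable in the sample will not be. We first allow outcomes in $\mathbb R^{2n}$, with objective $-|Z|$, and then move the instance into the cube.

**Step 1: Constructing the instances.** Let $n$ be the largest power of 4 with $n\le N/2$. Put
$$k=\sqrt n,\qquad \beta=n^{-1/4},\qquad \alpha=nr/\Gamma .$$
Then $2\le k\le n/2$, $\ k\beta^2=1$, $\ \beta\ge\sqrt\kappa$ and $\alpha\ge1/16$. The horizon has three phases.

- In the first $n$ blocks, the scenario is deterministic. The DM chooses $v\in\mathbb R^n$ with $|v|\le1$, and the outcome is $(-v,0)$.
- In the next $n$ blocks, the scenario is $\omega\in\{0,1\}^n$. The DM chooses $z$ with $0\le z\le\beta\omega$ and $|z|\le1$. The outcome is $\big(z,\ \beta^2(2\omega-\mathbf 1)-\beta z\big)$.
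- All remaining outcomes are zero.

Every outcome has norm at most 3.

An instance is specified by a hidden set $H\subset\{1,\ldots,n\}$ of size $k$. Index the second-phase blocks by $u\in\mathbb F_2^{\log_2n}$. For $j\in H$, coordinate $j$ of the scenario is always 1. For $j\notin H$, it is a uniformly random affine function of $u$ over $\mathbb F_2$, independently across $j$.

The values of a random affine function are pairwise independent fair bits, so the blocks are pairwise independent. Such a function is identically 1 with probability $1/(2n)$. Otherwise, its average is at most $1/2$.

The choices $v=z=\beta\mathbf 1_H$ are feasible and give mean total outcome zero. Hence $\mathrm{UB}=0$.

**Step 2: Bounding the loss of any policy.** Let $\bar v,\bar z,\bar\omega$ denote averages within the corresponding phase. Then
$$Z=\alpha\big(\bar z-\bar v,\ \beta^2(2\bar\omega-\mathbf 1)-\beta\bar z\big).$$
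An index $j\in H$ contributes to $|Z|^2/\alpha^2$ the amount
$$(\bar z_j-\bar v_j)^2+\beta^2(\beta-\bar z_j)^2\ge\tfrac12\beta^2(\beta-\bar v_j)^2 . \tag{14}$$

Draw $H$ uniformly. Let $A\supseteq H$ be the set of coordinates that are identically 1 in the sample. We have
$$\Pr(|A|=k+1)=\frac{n-k}{2n}\Big(1-\frac1{2n}\Big)^{n-k-1}\ge\frac18 .$$
Condition on such a sample and on the policy's random seed. This fixes $\bar v$. All $k$-subsets of $A$ give the sample the same likelihood, so the single index $j^*\in A\setminus H$ is uniform on $A$.

Suppose first that at least half of the $j\in A$ have $\bar v_j\le3\beta/4$. At least $(k-1)/2\ge k/4$ of these lie in $H$. Then (14) gives $|Z|\ge\alpha\beta/\sqrt{128}$.

Otherwise, $\bar v_{j^*}>3\beta/4$ with probability at least $1/2$. Given $j^*$, its online function is not identically 1 with probability at least $1/2$. In that case $\bar z_{j^*}\le\beta/2$, so $|Z|\ge\alpha\beta/4$.

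In both cases, the conditional mean of $|Z|$ is at least $\alpha\beta/16$. Hence $\mathbb E|Z|\ge\alpha\beta/128\ge\sqrt\kappa/2048$. The same bound holds for some fixed $H$.

**Step 3: Moving to the cube.** We use Kashin's theorem (see Lyubarskii and Vershynin 2010). It gives an absolute constant $c_0>0$ with the following property. For every $d$ and $K=2d$, some $d\times K$ matrix $U$ with orthonormal rows maps $[-1,1]^K$ onto a set containing the centered Euclidean ball of radius $c_0\sqrt K$.

Take $d=2n$, so that $K=4n\le4\kappa^{-2}$. In place of each outcome $o$, let the DM choose any $w\in[0,1]^K$ with $U(2w-\mathbf 1)=c_0\sqrt K\,o/3$. Use the concave 1-Lipschitz objective $\phi(w)=-|U(2w-\mathbf 1)|/2$.

The scenarios are unchanged, and UB is still zero. The regret is $c_0\sqrt K/6$ times the loss in Step 2. ■

## B. Supplementary Details on Implementation and Other Norms

**Computation.** Algorithm 1 solves one $K$-dimensional strongly convex program offline. Online, it makes one call per period to the linear optimization oracle of Cheung and Lyu.

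Algorithm 2 solves $J(J+1)$ such programs. Its final rule is stored as $J$ vectors and is evaluated by $J+1$ projections onto $\mathrm{Conv}(\omega)$. By Carathéodory's theorem, following it requires randomizing over at most $K+1$ actions. Both algorithms use projections, which are a stronger primitive than a single linear optimization.

**Other norms.** Suppose $\phi$ is $L$-Lipschitz in a norm $\|\cdot\|_\bullet$, and let $\nu=\max_{|w|=1}\|w\|_\bullet$. Then Theorems 1–3 apply with $L\nu$ in place of $L$. For $\kappa=\Gamma^{-1/2}$, the learning term in Theorem 3 becomes $O(L\nu\sqrt{K/(b\Gamma)})$.

For every $\ell_p$ norm, $\nu\le\|\mathbf 1_K\|_p$. So pairwise independence already gives the sampling term $L\|\mathbf 1_K\|_p\sqrt{K/(M\Gamma)}$ of Cheung and Lyu, with the batch size $b$ in place of $M$. For $p\le2$, we have $\nu=\|\mathbf 1_K\|_p/\sqrt K$, and our term is smaller by a further factor of $\sqrt K$. We claim optimality only for the Euclidean norm.
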